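# Common Information based Sparse Sampling for Decentralized Control with Arbitrary Information Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse sampling computes near-optimal actions from a simulator at a cost that does not depend on the sizes of the state and observation spaces. It is available for MDPs, and for POMDPs with bounded importance weights. We show that it extends to teams of agents with asymmetric information. For every finite-horizon Dec-POMDP with bounded observation densities, and every fixed pattern of observation sharing, we construct a decentralized planner that approaches the global team optimum. The planner assigns a coordinator to each intersection of information sets and specifies prescriptions only on a few sampled private states. With $A$ actions and the other parameters fixed, it needs polynomially many simulations and time $\exp(O(\log^e A))$, where $e$ is computed from the information structure. For Dec-POMDPs with common and private observations and horizon $T$, we obtain $e=T+1$. Under the randomized Exponential Time Hypothesis, this exponent is optimal for every $T$.

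## 1 INTRODUCTION

Kearns et al. (2002) showed that an agent with a generative model can act near-optimally in an MDP after an amount of computation that is independent of the number of states. Lim et al. (2020, 2023) extended this to POMDPs with arbitrary observation spaces, provided that the observation densities can be evaluated and the importance weights are bounded. To our knowledge, no such result is known for the team optimum of a Decentralized POMDP (Dec-POMDP).

The obstacle is information asymmetry. A single agent can build a new search tree at whatever history it encounters. A member of a team must also predict how its teammates act on observations that it never sees, and all of these predictions must be consistent. Solving one sampled tree in advance does not define a policy, since the real observations need not occur in that tree. A union bound over policies brings back the size of the observation space. This leaves the following question: *does a team admit a near-optimal planner whose cost is independent of the state and observation spaces, and what is the cost of decentralization?*

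We answer it using an idea of Kao and Subramanian (2021). They observed that compressing private states also compresses the actions of the common information coordinator, namely its prescriptions. Their analysis retains a prescription only on representative private histories, and measures the loss through the $Q$ function of a supervisor who sees everything. Their framework takes a good compression as given. We draw the representatives at random, so no compression has to be assumed. We also use a coordinator for every intersection of information sets, and compress the coordinators in the same way as the agents.

Definition 4 describes one compression step, and Theorem 5 bounds its loss. Theorem 7 controls the growth of the prescriptions when the step is repeated. Together they give the planner of Theorem 9, which allows delayed sharing, sharing over a network, and imperfect recall. Theorem 10 shows that its exponent is optimal for the standard information structure: each further round of common observation multiplies the logarithm of the running time by $\log A$.

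**Related Work.** Exact Dec-POMDP planning is NEXP-complete (Bernstein et al., 2002). Coordinators and prescriptions come from Nayyar et al. (2013). Wu et al. (2010) give a simulation-based method without a global optimality guarantee. Saldi et al. (2017) prove asymptotic optimality of quantized team policies under regularity conditions. The closest sampling result is by Becker and Sunberg (2025), who remove the dependence on the state space for Nash equilibria. Their Theorem 5.5 uses a union bound over policies and therefore requires finitely many observations.

Liu and Zhang (2023) obtain quasi-polynomial algorithms for finite models with observability and information sharing, and need additional structure to reach the team optimum. Their dependence on the horizon is much better than ours, under different assumptions. Jordan and Kamgarpour (2026) learn Nash equilibria when the dynamics are decoupled.

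A one-step team with independent observations is called a *free game*. With two agents, its value can be approximated in quasi-polynomial time, and $\log^2$ is essentially the correct exponent (Brandão and Harrow, 2013; Aaronson et al., 2014). Golowich (2026) and Bernasconi et al. (2026) give recent refinements. For a free game, our compression step is the exhaustive sampling method of Arora et al. (1995).

Teams with overlapping information resemble optimization problems on dense hypergraphs. Random restrictions have been used to regularize hypergraphs (Ishigami, 2006), and the regularity-based estimates of Karpinski and Markó (2015) have tower-type sample complexity. Our sample bounds are polynomial for each fixed structure. Our lower bound uses the sum-check technique of Lund et al. (1992).

## 2 PRELIMINARIES

**Notation.** We write $[k]=\{1,\dots,k\}$, and $x_U$ for the coordinates of $x$ that lie in $U$. All spaces are standard Borel and all maps are measurable. Ties between bit strings are broken lexicographically.

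### 2.1 Dec-POMDP Model

There are $N$ agents, each with at most $A\ge2$ actions, a horizon $T$, and a finite set $\mathcal C$ of observation channels. Simulator noise $W=(W_0,\dots,W_{T-1})$ is drawn at the start, and the first state is $S_1=F_0(W_0)$. Step $t$ proceeds as follows.

1. Given $W$ and the past, the observation $O_t=(O_t^c)_{c\in\mathcal C}$ has density $p_t(\cdot\mid S_t)\le\kappa$ with respect to a product probability measure $\nu_t=\bigotimes_c\nu_t^c$.
2. Agent $n$ plays $a_t^n=g_t^n(O_{I_t^n})$, where $I_t^n\subseteq\mathcal C\times[t]$ is a fixed *information set*.
3. The team earns $R_t(S_t,O_t,a_t)$. If $t<T$, the next state is $S_{t+1}=F_t(S_t,O_t,a_t,W_t)$.

Rewards are scaled so that their sum lies in $[0,1]$ for all noises, observations and actions. Let $J(g)$ be the expected sum, and let $J^*=\sup_gJ(g)$.

The family $(I_t^n)$ is the *information structure*, and it is arbitrary. In the **standard structure**, $\mathcal C=\{0,\dots,N\}$ and $I_t^n=\{0,n\}\times[t]$, so channel $0$ is common and channel $n$ is private. An agent with perfect recall can recompute its own past actions.

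The channels may be correlated given the state, and no continuity or observability is assumed. In the usual emission model, $F_t$ and $R_t$ ignore $O_t$. Allowing this dependence also covers agents that observe the noise driving their own dynamics. A noiseless channel that reports an earlier action or message with $k$ possible values multiplies $\kappa$ by at most $k$.

### 2.2 Planning with a Generative Model

A planner may sample $W$, sample from each $\nu_t$, and evaluate $F_t$, $R_t$ and $p_t$. A *rollout* takes $x=(w,o_{1:T})$ and an action sequence $a$, computes the states $s_{1:T}$, and returns

$$r(x,a)=\kappa^{-T}\Big(\prod_{t=1}^Tp_t(o_t\mid s_t)\Big)\sum_{t=1}^TR_t(s_t,o_t,a_t)\in[0,1].\tag{1}$$

In upper bounds, drawing or copying a vector $x$ and performing a rollout each have unit cost.

**Definition 1.** An *$\epsilon$-planner* draws a seed $\omega$ before play and gives it to all agents. It then computes $a_t^n$ from $(\omega,n,t,O_{I_t^n})$ alone. The resulting policy $g_\omega$ must satisfy $\mathbb E_\omega J(g_\omega)\ge J^*-\epsilon$. Its running time is the time to draw the seed and compute one action.

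### 2.3 Static Teams

**Definition 2.** A *static team* $\mathcal G$ consists of:

- a random vector $X=(X_i)_{i\in\mathcal D}$ with finitely many independent coordinates;
- a family $\mathcal L$ of subsets of $\mathcal D$, called *nodes*, that is closed under pairwise intersection;
- an action set $\{0,1\}^{\ell(U)}$ for each node $U$;
- a reward $r(x,(a_U)_{U\in\mathcal L})\in[0,1]$.

A policy $f$ sets $a_U=f_U(x_U)$, and its value is $J_{\mathcal G}(f)=\mathbb E\,r(X,f(X))$.

We associate a static team $\mathcal G_0$ with the Dec-POMDP. The vector $X$ consists of $W$, treated as one coordinate, and independent observations with laws $\nu_t^c$. The nodes are the intersections of one or more information sets. Each decision $(n,t)$ contributes $\lceil\log_2A\rceil$ bits to the node $I_t^n$, and these bits are decoded by a fixed surjection onto the agent's actions. The remaining nodes are *coordinators*, which start with no bits. The reward is (1). We write

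$$m=|\mathcal L|,\qquad d=T|\mathcal C|+1,\qquad L=NT\lceil\log_2A\rceil .$$

Policies of $\mathcal G_0$ encode exactly the policies of the Dec-POMDP. The following is the static reduction of Witsenhausen (1988).

**Proposition 3.** *Every policy satisfies $J(g)=\kappa^TJ_{\mathcal G_0}(g)$.*

**Proof.** Under $g$, the state $s_t$ is a function of $(w,o_{1:t-1})$. Hence, given $W=w$, the sequence $O_{1:T}$ has density $\prod_tp_t(o_t\mid s_t)$ with respect to $\bigotimes_t\nu_t$. Integrate the cumulative reward against this density. ∎

## 3 SAMPLED PRESCRIPTIONS

We remove the nodes one at a time. The policy of a removed node is replaced by an explicit rule, and smaller nodes receive the information needed to control that rule.

### 3.1 Compressing Private States

Consider nodes $M$ and $U$. Their common information is $x_{U\cap M}$. Once it is fixed, the policy of $U$ becomes a prescription that maps $x_{U\setminus M}$ to an action. To respond well, $M$ only needs this prescription on a few representative values of $x_{U\setminus M}$. We let the node $U\cap M$ supply these values as part of its action.

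**Definition 4.** Let $M$ be an inclusion-maximal node of $\mathcal G$, and let $\beta$ be a positive integer. *Eliminating $M$* produces the following random static team $\mathcal G'$. Its nodes are $\mathcal L'=\mathcal L\setminus\{M\}$. Put
$$\mathcal N=\{U\in\mathcal L':U\not\subseteq M\},\qquad K=\beta\,\ell(M).$$

**(E1) Representatives.** Draw independent copies $Y^1,\dots,Y^K$ of $X$. Write $x^k=(x_M,Y^k_{\mathcal D\setminus M})$.

**(E2) Prescriptions.** Every remaining node $U$ keeps its old action $a_U$. For each $U\in\mathcal N$, append $K$ strings $\gamma_U^1,\dots,\gamma_U^K\in\{0,1\}^{\ell(U)}$ to the action of $U\cap M$.

**(E3) Response.** Let $a^k$ be obtained from $a=(a_U)_{U\in\mathcal L'}$ by replacing $a_U$ with $\gamma_U^k$ for every $U\in\mathcal N$. Define

$$\widehat Q(\alpha)=\frac1K\sum_{k=1}^Kr(x^k,\alpha,a^k),\qquad \widehat\alpha=\operatorname*{argmax}_{\alpha\in\{0,1\}^{\ell(M)}}\widehat Q(\alpha),\tag{2}$$

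where $\alpha$ is the action of $M$. The new reward is $r'(x,a,\gamma)=r(x,\widehat\alpha,a)$. If $\ell(M)=0$, then $\widehat\alpha$ is the empty string.

Since $M$ is maximal, it is not contained in any member of $\mathcal L'$. Thus $\mathcal L'$ is closed under intersection and contains every $U\cap M$ used in (E2).

Nothing in $\mathcal G'$ forces $\gamma_U$ to agree with the policy that $U$ actually follows. The next theorem shows that no such constraint is needed. This is what makes $\mathcal G'$ a static team again, so that the step can be repeated.

**Theorem 5.** *Let $\mathcal G'$ be obtained from $\mathcal G$ by eliminating $M$.*

*(i) For every realization of the representatives and every policy $f'$ of $\mathcal G'$, letting $M$ play $\widehat\alpha$ and discarding the appended bits gives a policy of $\mathcal G$ with the same value. We call it the extension of $f'$.*

*(ii) For every policy $f$ of $\mathcal G$, there is a policy $f'$ of $\mathcal G'$, depending measurably on the representatives, such that*
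$$\mathbb E_Y J_{\mathcal G'}(f')\ge J_{\mathcal G}(f)-\beta^{-1/2}.$$

### 3.2 Compressing Common States

A coordinator that has received prescriptions is itself a decision maker with a large observation space. We eliminate it in the same way. An *elimination order* is a list $M_1,\dots,M_m$ of the nodes of $\mathcal G_0$ in which every node precedes its proper subsets.

> **Algorithm 1: Sparse Sampling with Sampled Prescriptions**
>
> *Before play.* For $j=1,\dots,m$, obtain $\mathcal G_j$ from $\mathcal G_{j-1}$ by eliminating $M_j$ with fresh representatives. The seed is the list of all representatives. The reward of each $\mathcal G_j$ is evaluated recursively when needed.
>
> *Agent $n$ at time $t$.* For $j=m,\dots,1$, if $M_j\subseteq I_t^n$, compute the response $\widehat\alpha_j$ of the $j$th elimination from (2). Use the real observations for $x_{M_j}$. For each $M_i\subsetneq M_j$, read its action in $\mathcal G_j$ from the corresponding prefix of $\widehat\alpha_i$.
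>
> Play the bits of decision $(n,t)$ in the response of the node $I_t^n$.

An elimination multiplies the lengths of two actions. The following quantity counts these multiplications.

**Definition 6.** Start with $e(U)=1$ for every node, and follow an elimination order. When $M$ is removed, perform the update
$$e(U\cap M)\leftarrow\max\{e(U\cap M),\,e(M)+e(U)\}$$
for every remaining $U\not\subseteq M$. The *elimination exponent* $e$ of the order is the largest value that occurs.

**Theorem 7.** *Let $\Phi=(m^2+1)^2\beta L$ and $B=\Phi^e$. Algorithm 1 draws at most $B/2$ representatives and computes an action in time $2^{O(B)}$. Each action requires rollouts on at most $2^LB^d$ distinct inputs.*

**Proposition 8.**

*(i) If every chain of nodes has at most $D$ strict inclusions, then every order has $e\le2^D$.*

*(ii) The standard structure has $m\le(N+1)T$ and an order with $e\le T+1$.*

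*(iii) If the common channel is removed from the standard structure, or if all observations are additionally shared with a delay of one step, then $e\le2$.*

### 3.3 Main Results

**Theorem 9.** *For every information structure and every $\epsilon\in(0,1)$, Algorithm 1 with $\beta=\lceil m^2\kappa^{2T}/\epsilon^2\rceil$ is an $\epsilon$-planner. It runs in time $2^{O(B)}$ and uses at most $(2A)^{NT}B^d$ distinct rollouts per action, where*

$$B\le\left(\frac{C\,m^6NT\,\kappa^{2T}\log A}{\epsilon^2}\right)^{e}$$

*and $C$ is an absolute constant.*

The state and observation spaces enter only through $\kappa$. For a fixed structure, the number of distinct rollouts is polynomial in $A$, $\kappa$ and $1/\epsilon$. For the standard structure with $N,T,\kappa,\epsilon$ fixed, the running time is $\exp(O(\log^{T+1}A))$.

The randomized Exponential Time Hypothesis (rETH), together with sparsification (Impagliazzo et al., 2001), rules out bounded-error algorithms that decide 3SAT formulas with $n_0$ clauses in time $2^{o(n_0)}$.

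**Theorem 10.** *Assume rETH, and fix $\epsilon,\zeta\in(0,1)$. Consider finite two-agent models with the standard structure, given by explicit tables. No $\epsilon$-planner has any of the following running times, even after multiplication by a polynomial in the size of the tables:*

*(a) $\exp(O(\log^{T+1-\zeta}A))$, for any fixed $T\ge1$ and $\kappa=1$;*

*(b) $\exp(O(2^{(1-\zeta)T}))$, for $\kappa=1$ and $A=O(T^4)$;*

*(c) $\exp(O(\kappa^{1/3}))$, for $T=1$ and $A=O(1)$.*

Part (a) shows that the exponent $T+1$ is exact. Its case $T=1$ also shows that the exponent in Proposition 8(iii) is exact, since the later steps can be made irrelevant. Part (b) shows that the dependence on the horizon must be doubly exponential. Part (c) shows that the density bound cannot be dropped.

### 3.4 Comparisons to Existing Schemes

**Relation to Kao and Subramanian (2021).** Their coordinator acts on information common to all agents, and their gaps are stated in terms of the errors of a supplied compression. Here the error is made as small as desired by sampling. Information shared by only some of the agents has its own coordinator. We use their idea of prescriptions on representatives, but none of their theorems.

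**Relation to Aaronson et al. (2014).** Two-player free games are the case $N=2$, $T=1$, $\kappa=1$, where we recover their exponent $2$. Theorems 9 and 10 determine the exponent for every horizon.

**Relation to Becker et al. (2004).** In a transition-independent Dec-MDP, each agent observes and controls its own local state. All agents also observe external features that they cannot affect. Assume that the initial local states are independent and that policies may use the observed histories.

Let each private channel emit the noise that drives one local state, and let the common channel emit the noise that drives the external features. This gives a model with $\kappa=1$ and the same optimal value. Indeed, agents that see the noises can compute their states. Conversely, agents that see the states can sample the noises conditionally on the observed transitions, using shared coins for the common noise, and randomization does not raise a team's optimal value.

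For fixed $N$ and $T$, simulating our planner therefore estimates this value to any constant accuracy in time $\exp(O(\log^{T+1}A))$, up to a polynomial factor. The instances of Theorem 10(a) are transition independent, so the exponent is optimal for this class as well.

## 4 OPTIMALITY GAP ANALYSIS

### 4.1 Supervisor's Function and Proof of Theorem 5

Fix a policy $f$ of $\mathcal G$, and let $f_{-M}$ denote its components at the nodes other than $M$. A supervisor who sees all of $x$ evaluates an action $\alpha$ of $M$ by
$$Q^S(x,\alpha)=r(x,\alpha,f_{-M}(x)).$$
Because the coordinates are independent, the value of $\alpha$ to $M$ is
$$Q(x_M,\alpha)=\mathbb E\,Q^S\big((x_M,X_{\mathcal D\setminus M}),\alpha\big).$$
If $M$ uses any rule $h(x_M)$ and the other nodes follow $f$, the team's value is $\mathbb E\,Q(X_M,h(X_M))$.

**Proof of Theorem 5.** (i) Once the representatives are fixed, (2) depends only on $x_M$, the actions $a_U$ with $U\subsetneq M$, and the strings $\gamma_U^k$. These actions and strings are all chosen by nodes contained in $M$. Under $f'$ they are functions of $x_M$, so $\widehat\alpha$ is an admissible rule for $M$. The two values agree by the definition of $r'$.

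(ii) There is no loss if $\ell(M)=0$, so assume $\ell(M)\ge1$. Let $f'$ retain $a_U=f_U(x_U)$ and choose the prescriptions
$$\gamma_U^k=f_U\big(x_{U\cap M},Y^k_{U\setminus M}\big).$$
These depend on $x$ only through $x_{U\cap M}$, so they are admissible.

We claim that $a^k=f_{-M}(x^k)$. For $U\in\mathcal N$ this is the definition of $\gamma_U^k$, and for $U\subsetneq M$ it holds because $x^k_U=x_U$. Consequently,
$$\widehat Q(\alpha)=\frac1K\sum_{k=1}^KQ^S(x^k,\alpha).$$
For fixed $x_M$ and $\alpha$, this is an average of $K$ independent $[0,1]$ variables with mean $Q(x_M,\alpha)$.

Put $\alpha^\circ=f_M(x_M)$. Since $\widehat Q(\widehat\alpha)\ge\widehat Q(\alpha^\circ)$,

$$Q(x_M,\alpha^\circ)-Q(x_M,\widehat\alpha)\le\big[Q(x_M,\alpha^\circ)-\widehat Q(\alpha^\circ)\big]+\max_\alpha\big[\widehat Q(\alpha)-Q(x_M,\alpha)\big].$$

The first bracket has mean zero. By Hoeffding's lemma, each of the $2^{\ell(M)}$ variables in the maximum is sub-Gaussian with variance proxy $1/(4K)$. The expected maximum is therefore at most
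$$\sqrt{\frac{\ell(M)\ln2}{2K}}\le\beta^{-1/2}.$$
Averaging over $X_M$, which is independent of the representatives, proves the claim. ∎

### 4.2 Proof of Theorem 7

Put $\mu=m^2+1$. We show by induction over the eliminations that the current lengths and exponents satisfy

$$\mu\beta\,\ell(V)\le\Phi^{e(V)}\quad\text{for every node }V.\tag{3}$$

The length $\ell(V)$ is a sum of at most $\mu$ terms. One is its initial length, which is at most $L$, and $\mu\beta L=\Phi/\mu$. Every other term has the form $\beta\ell(M)\ell(U)$ for a pair with $U\cap M=V$, where the lengths are taken just before $M$ is eliminated. By the induction hypothesis at that time and Definition 6,
$$\mu\beta\cdot\beta\ell(M)\ell(U)\le\frac{\Phi^{e(M)+e(U)}}{\mu}\le\frac{\Phi^{e(V)}}{\mu}.$$
Summing the terms gives (3).

Let $\ell_j$ be the length of $M_j$ when it is eliminated, and let $K_j=\beta\ell_j$. By (3),
$$\sum_{j=1}^mK_j\le\frac{mB}{\mu}\le\frac B2.$$

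Let $\tau_j$ be the number of rollouts in one recursive evaluation of the reward of $\mathcal G_j$. Then $\tau_0=1$ and
$$\tau_j=(1+K_j2^{\ell_j})\,\tau_{j-1}\le4^{K_j}\tau_{j-1},$$
so $\tau_m\le2^B$. Computing $\widehat\alpha_j$ takes $\tau_j-\tau_{j-1}$ rollouts, so an agent uses at most $\tau_m$ in total. The recursion has depth $m\le B$ and handles strings of at most $B$ bits. Its running time is thus $2^{O(B)}$.

In every rollout, each of the $d$ coordinates of $x$ comes from a representative or from the agent's real observations. This leaves at most $B/2+1\le B$ choices per coordinate. There are $2^L$ action strings in $\mathcal G_0$, so at most $2^LB^d$ inputs are distinct. ∎

### 4.3 Proof of Theorem 9

The team $\mathcal G_m$ has no nodes, so its only policy is the empty one. Algorithm 1 implements the policy $g_\omega$ obtained by extending the empty policy $m$ times. By Theorem 5(i), $g_\omega$ is admissible and $J_{\mathcal G_0}(g_\omega)$ equals the value of the empty policy in $\mathcal G_m$.

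Take any policy $f^0$ of $\mathcal G_0$. Apply Theorem 5(ii) repeatedly, conditioning each time on the earlier representatives. This gives policies $f^j$ of $\mathcal G_j$ with
$$\mathbb E J_{\mathcal G_j}(f^j)\ge\mathbb E J_{\mathcal G_{j-1}}(f^{j-1})-\beta^{-1/2}.$$
The last of them is necessarily the empty policy. Hence
$$\mathbb E J_{\mathcal G_0}(g_\omega)\ge J_{\mathcal G_0}(f^0)-m\beta^{-1/2}\ge J_{\mathcal G_0}(f^0)-\epsilon\kappa^{-T}.$$
Take the supremum over $f^0$ and apply Proposition 3. The cost bounds follow from Theorem 7 and $2^L\le(2A)^{NT}$. ∎

## 5 LOWER BOUND ANALYSIS

A *label cover* instance is a bipartite multigraph with an alphabet $\Sigma$ and a set of allowed label pairs for each edge. Its value is the largest fraction of edges that one labeling satisfies. We use the following published result.

**Theorem 11** (Moshkovitz and Raz, 2010). *For every constant $\eta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time reduction from 3SAT formulas with $n_0$ clauses to label cover instances with at most $\Lambda=n_0^{1+o(1)}$ vertices and edges. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\eta$.*

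### 5.1 Construction

Choose integers $\rho\ge2$ and $T\ge1$ with $\rho^{T+1}\ge\Lambda$, and a prime $q$ with
$$|\Sigma|^2T\rho\le q\le2|\Sigma|^2T\rho .$$
Regard $\Sigma$ and $[\rho]$ as subsets of the field $\mathbb F_q$. Give each vertex $u$ a distinct name $(u_0,u_1,\dots,u_T)\in[\rho]^{T+1}$.

A *table* is a map $\lambda:\mathbb F_q^T\to\mathbb F_q^\rho$. An *opening* of $u$ chooses univariate polynomials $\phi_1,\dots,\phi_T$ of degree less than $\rho$, where $\phi_t$ may depend on $z_{1:t-1}$. Its *claim* is the constant $\phi_1(u_1)$. It *passes* at $z\in\mathbb F_q^T$ if

$$\phi_t(u_t)=\phi_{t-1}(z_{t-1})\quad(2\le t\le T),\qquad \phi_T(z_T)=\lambda(z)_{u_0}.\tag{4}$$

The Dec-POMDP uses a uniform edge $\xi=(u,v)$ and an independent uniform $z\in\mathbb F_q^T$.

- Agent 1 privately observes $\xi$ at time $1$. At each time it plays two polynomials of degree less than $\rho$, one for each endpoint.
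- For $t<T$, both agents observe $z_t$ at time $t+1$.
- Agent 2 privately observes $z_T$ at time $T$ and plays a vector in $\mathbb F_q^\rho$. Its earlier actions are ignored.

Unused channels emit a constant. A policy of agent 2 is therefore a table, and a policy of agent 1 is a pair of openings for each edge. The only reward is paid at time $T$. It is $1$ if the two claims are an allowed pair for $\xi$ and both openings pass, and it is $0$ otherwise.

The state stores $\xi$, the last pair of polynomials, and a bit recording whether a check has failed. The observations are mutually independent, and their laws do not depend on the current state, so $\kappa=1$. We have $A=q^{2\rho}$, and the model's tables have size polynomial in $\Lambda$, $A$ and $T$.

The model is also transition independent. The stored data form the local state of agent 1, the value $z_T$ is the local state of agent 2, and the common observations are the external features.

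**Lemma 12.** *If the label cover instance has value $1$, then $J^*=1$. If it has value at most $\eta$, then $J^*\le2\sqrt\eta$.*

**Proof.** *Completeness.* Take a satisfying labeling. By interpolation, there are polynomials $P_1,\dots,P_\rho$ in $T$ variables, of degree less than $\rho$ in each variable, such that $P_{u_0}(u_1,\dots,u_T)$ is the label of $u$. Set
$$\lambda(z)=(P_j(z))_{j\in[\rho]},\qquad \phi_t(\cdot)=P_{u_0}(z_{1:t-1},\,\cdot\,,u_{t+1:T}).$$
This opening claims the label of $u$ and satisfies (4) for every $z$. Hence $J^*=1$.

*Soundness.* Fix a policy, and let $\lambda$ be its table. Consider two openings $\phi,\phi'$ of the same vertex with different claims, and suppose that both pass at $z$. Then $\phi_T(z_T)=\phi'_T(z_T)$, so there is a first $t$ with $\phi_t(z_t)=\phi'_t(z_t)$.

At this $t$ we have $\phi_t(u_t)\ne\phi'_t(u_t)$. For $t=1$ this holds because the claims differ, and for $t>1$ it follows from (4) and the minimality of $t$. Thus $z_t$ is a root of a nonzero polynomial of degree less than $\rho$ that is determined by $z_{1:t-1}$. A union bound over $t$ gives
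$$\Pr_z[\text{both openings pass}]\le\frac{T(\rho-1)}q\le|\Sigma|^{-2}.$$

For $y\in\Sigma$, let $\pi(u,y)$ be the largest passing probability of an opening of $u$ that claims $y$. Fix one maximizing opening for each $y$. Bonferroni's inequality gives
$$\sum_{y\in\Sigma}\pi(u,y)\le1+\binom{|\Sigma|}2|\Sigma|^{-2}\le2 .$$
We can therefore label the vertices independently so that $u$ receives $y$ with probability at least $\pi(u,y)/2$.

Let $J_\xi$ be the policy's expected reward given the edge $\xi=(u,v)$. If $J_\xi>0$, its claims $(y,y')$ on this edge are an allowed pair, and both $\pi(u,y)$ and $\pi(v,y')$ are at least $J_\xi$. The random labeling then satisfies $\xi$ with probability at least $J_\xi^2/4$. By Jensen's inequality,
$$\eta\ge\frac{\mathbb E_\xi J_\xi^2}{4}\ge\frac{(\mathbb E_\xi J_\xi)^2}4 .$$
The policy's value $\mathbb E_\xi J_\xi$ is thus at most $2\sqrt\eta$. ∎

### 5.2 Proof of Theorem 10

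Choose $\eta$ with $2\sqrt\eta<1-\epsilon$. Run an $\epsilon$-planner for one episode with a fresh seed. By Lemma 12, the reward is $1$ with probability at least $1-\epsilon$ if the formula is satisfiable, and with probability at most $2\sqrt\eta$ otherwise. A constant number of episodes therefore decides the formula with bounded error. Since $\Lambda=n_0^{1+o(1)}$, a total time of $\exp(\Lambda^{1-\Omega(1)})$ contradicts rETH.

(a) Take $\rho=\max\{2,\lceil\Lambda^{1/(T+1)}\rceil\}$. Then $\log A=O(\Lambda^{1/(T+1)}\log\Lambda)$, so
$$\log^{T+1-\zeta}A\le\Lambda^{1-\zeta/(T+1)+o(1)}.$$
Writing the model's tables, and any factor polynomial in their size, costs at most $\exp(O(\Lambda^{1/2}\log\Lambda))$.

(b) Take $\rho=2$ and $T=\lceil\log_2\Lambda\rceil$. Then $A=q^4=O(T^4)$, the tables have size polynomial in $\Lambda$, and $2^{(1-\zeta)T}=O(\Lambda^{1-\zeta})$.

(c) Here we use the label cover instance directly. The state is a uniform edge. Each agent observes the endpoint on its own side and plays a label, and the reward indicates whether the pair is allowed. Then $J^*$ is the value of the instance. Uniform reference measures on the two sides give $\kappa\le\Lambda^2$, so $\kappa^{1/3}\le\Lambda^{2/3}$. ∎

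## 6 CONCLUSION

Sparse sampling extends to decentralized teams with bounded observation densities under every fixed information structure. For the standard structure with a fixed horizon $T$, the optimal exponent of $\log A$ is $T+1$, assuming rETH. The planner settles a question of complexity and is too expensive for practical use at long horizons, as any general planner must be by Theorem 10(b).

Two quantitative questions remain open. We do not know the optimal exponent for general overlapping structures. For $\kappa=1$ and polynomially many actions, there is also a gap between the lower bound $\exp(2^{\Omega(T)})$ and the upper bound $\exp(2^{O(T\log T)})$ in the standard structure.

## A Omitted Analysis in Section 3.2

**Proof of Proposition 8.** In every update of Definition 6, the nodes $M$ and $U$ are incomparable. Hence $U\cap M$ is a proper subset of both.

(i) Let $\delta(V)$ be the largest number of strict inclusions in a chain ascending from $V$. Initially $e(V)\le2^{\delta(V)}$. An update at $V=U\cap M$ preserves this inequality, because $\delta(M)$ and $\delta(U)$ are both at most $\delta(V)-1$.

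(ii) If $N=1$, the nodes form a chain and $e=1$. Otherwise, the nodes are the sets $I_t^n$ and $C_t=\{0\}\times[t]$. For $t=T,\dots,1$, eliminate $I_t^1,\dots,I_t^N$ and then $C_t$.

Any two incomparable nodes intersect in some $C_s$, so $e(I_t^n)=1$ throughout. When $I_t^n$ is removed, every remaining node incomparable to it is another agent's information set, so each update proposes the value $2$. When $C_t$ is removed, the remaining incomparable nodes are the $I_s^n$ with $s<t$. Each of them proposes the value $e(C_t)+1$ at $C_s$. Backward induction gives $e(C_t)\le T-t+2$, and therefore $e\le T+1$.

(iii) Without the common channel, any two incomparable nodes intersect in the empty set. With one-step delayed sharing, the only incomparable pairs are the information sets of two agents at the same time $t$. They intersect in $(\mathcal C\times[t-1])\cup\{(0,t)\}$.

In both cases, a node that receives an update is comparable to every node, so it never contributes to an update. Every proposed value is therefore $1+1=2$. ∎
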